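# The Limits of Cross-Validation+ for Shortest Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well cross-validation+ (CV+) can approximate the shortest prediction interval with coverage $1-\alpha$, for $\alpha<1/3$. We first consider $n$ i.i.d. responses without covariates, with a density bounded above and below on a compact interval. We allow any permutation-invariant learner whose scores define nested intervals and are not randomized separately for each observation. With $K$ folds of size at least a large constant times $\log n$, the minimax excess length plus coverage deficit has order $1/K+(nK)^{-1/4}$. If the folds share a random seed, it has order $(nK)^{-1/4}$. Sample splitting attains $n^{-1/2}$. The hard distributions are bimodal, and a voting score randomized for each observation escapes the lower bound when $K$ is fixed and odd. In regression with continuous responses, we show that CV+ has asymptotic miscoverage at most $4\alpha/3$ if the fold size grows and the nested intervals are asymptotically conditionally calibrated. As $K$ grows, conformal histogram regression approaches this value in an example satisfying all the assumptions of its split-conformal theory.

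## 1 Introduction

### 1.1 Problem statement and motivation

We ask whether a prediction interval calibrated by cross-validation can meet two requirements: coverage close to $1-\alpha$, and length close to that of the shortest interval with this coverage, called the *oracle*.

Sesia and Romano [1] meet both requirements by sample splitting. Their method, conformal histogram regression (CHR), extracts nested intervals from a fitted conditional histogram and selects one using hold-out data. Their Theorem 2 proves convergence to the oracle under five assumptions:

1. The data are i.i.d.
2. The fitted conditional distribution function is consistent, at a rate tied to the number of bins.
3. The true conditional density is bounded above and below on a compact interval.
4. This density is unimodal.
5. The fitted histogram is bounded and unimodal.

They regard unimodality as a technical condition. They also extend CHR to CV+, which they describe as often more powerful than splitting, but for that version they prove only marginal coverage of about $1-2\alpha$. We determine how much of their oracle theorem can be recovered for CV+, either with their score or with a different one.

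### 1.2 Preview of the results

The shortest interval can jump when the distribution changes slightly. Two accurate models may therefore disagree about which tail to discard. CV+ averages their p-values and keeps part of each tail, which can be much worse than either choice.

Theorem 1 quantifies the unavoidable cost. It concerns the problem without covariates, for densities bounded above and below, and permutation-invariant learners of nested intervals without per-observation randomization.

| Calibration | Minimax excess length plus coverage deficit |
|---|---|
| Sample splitting | $n^{-1/2}$ |
| $K$-fold CV+, deterministic or independently seeded fits | $1/K+(nK)^{-1/4}$ |
| $K$-fold CV+, fits sharing a seed | $(nK)^{-1/4}$ |
| Leave-one-out CV+ | $n^{-1/2}$ |

The lower bounds in the two middle rows assume $n/K\ge C\log n$. For fixed $K$, no learner of this kind is uniformly consistent without a shared seed. With one, CV+ still needs the square of the sample size required by splitting.

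These bounds use bimodal distributions. For the CHR score, unimodality does not remove the problem. Theorem 2 gives an example satisfying Assumptions 1–5 in which ten-fold CV+ at nominal level 90% has asymptotic coverage below 87.8%. It also shows that, under these assumptions, the worst inflation of miscoverage over all fixed $K$ is exactly $4/3$.

### 1.3 Related work

Cross-conformal prediction was introduced in [2], and CV+ in [3]. We study the convex-hull version from [4], which is the one used in [1]. The usual guarantee of about $1-2\alpha$ reflects the factor two needed to average arbitrary p-values [5]. Training-conditional guarantees appear in [6], whose counterexamples suggested our use of parity. The effect of unstable learners was examined empirically in [7], and smaller cross-conformal sets are constructed in [8]. We are not aware of an earlier lower bound separating CV+ from splitting for all nested-interval learners, or of the constant $4/3$ for CV+.

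For sample splitting, Gao et al. [9] obtain near-optimal length without unimodality. The first row of the table is essentially known from their work and serves as our benchmark. Ohn [10] develops a minimax theory for conformal highest-density sets. Nachum et al. [11] give lower bounds for cross-validation as an estimator of risk.

Our argument borrows two ideas from replicable learning [12]: reduction to a biased coin, and stabilization by a shared random threshold. Replicability of a conformal threshold across independent samples is studied in [13]. Here no replicability requirement is imposed. We show that an accurate CV+ interval forces approximate agreement between fits on overlapping samples.

Our stabilized score has the form proposed in [14], with a different choice of tail split. Our voting score imitates majority vote [15]. The inequality behind $4/3$ is the two-job case of a classical scheduling inequality [16].

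## 2 Methods

Throughout, $\alpha\in(0,1/3)$ and $\tau=1-\alpha$. The data are i.i.d. and are divided into $K\ge2$ folds $\mathcal D_1,\dots,\mathcal D_K$ of size $m=n/K$. We write
$$h=(nK)^{-1/4}=m^{1/4}n^{-1/2}.$$
Positive constants $c,C$ depend only on $\alpha$ and on the density bound $B$ introduced below. Their values may change between occurrences.

### 2.1 Calibrating nested intervals with CV+

An *interval learner* is a measurable rule mapping a training sample and a seed to a score $E(x,y)$, with two properties:

- For each seed, the rule is invariant to permutations of the sample.
- For each $x$, the sublevel sets of $E(x,\cdot)$ are intervals.

The rule may depend on $n,K,\alpha,B$. Let $E_k$ be the score fitted without fold $k$. With *private seeds*, the fits use i.i.d. seeds $\omega_1,\dots,\omega_K$; this includes deterministic learners. With a *shared seed*, fit $k$ uses $(\omega_0,\omega_k)$. All seeds are independent of each other and of the data.

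Set $\alpha_n=\alpha-(1-\alpha)/n$. The CV+ interval of [1, Section S1.4] is
$$\hat C(x)=\operatorname{Conv}\{y:\hat p(x,y)>\alpha_n\},\qquad
\hat p(x,y)=\frac1n\sum_{k=1}^K\sum_{i\in\mathcal D_k}\mathbf 1[E_k(X_i,Y_i)\ge E_k(x,y)].$$
Scores that use an independent uniform variable $\varepsilon_i$ for each observation are represented by including $\varepsilon_i$ in $X_i$.

Many scores come from intervals $S_0(x)\subseteq\dots\subseteq S_T(x)$ with nominal masses $\tau_t=t/T$:
$$E(x,y)=\min\{\tau_t:y\in S_t(x)\},\qquad \min\emptyset=\infty. \tag{1}$$
For such a score, fitted on $n-m$ observations, define the *conditional calibration error* at an independent test point by
$$\delta_n=\mathbb E\max_t\big|\mathbb P[Y\in S_t(X)\mid X,\text{fit}]-\tau_t\big|.$$

CHR is an example. It starts at an index $\bar t$ with the shortest run of bins having fitted mass at least $\tau_{\bar t}$. It then moves up and down in $t$, each time taking the shortest feasible run that respects nesting. Ties are resolved in favor of smaller fitted mass. As in the asymptotic theory of [1], we take $T=n$ and omit randomization. We use the recommended start, $|\tau_{\bar t}-\tau|\le1/n$.

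If $\hat\pi_j$ are the fitted bin masses, then
$$\tau_t\le\sum_{j\in S_t}\hat\pi_j\le\tau_t+\max_j\hat\pi_j. \tag{2}$$
Indeed, $S_t$ is a single bin, or equals $S_{t-1}$ with $t>\bar t$, or has an end bin whose removal respects nesting and must therefore violate the mass constraint.

### 2.2 Measuring the error relative to the oracle

When there are no covariates, let $\mathcal P_B$ contain the distributions on $[-1,1]$ with density between $1/B$ and $B$. For $P\in\mathcal P_B$, with distribution function $F$ and quantile function $Q$, put
$$\ell(a)=Q(a+\tau)-Q(a),\qquad L=\min_{0\le a\le\alpha}\ell(a).$$
Thus $L$ is the oracle length. We intersect all outputs with $[-1,1]$ and define
$$\mathcal L(I)=(|I|-L)_++(\tau-P(I))_+\le3.$$
The two terms correspond to the two conclusions of Theorem 2 in [1].

Let $R^{\rm priv}_{n,K}$ and $R^{\rm sh}_{n,K}$ be the infima of $\sup_{P\in\mathcal P_B}\mathbb E\mathcal L(\hat C)$ over interval learners with private and shared seeds, respectively. In these definitions, each fitted score is a function of $y$ alone.

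### 2.3 Stabilizing the tail split

Divide $[-1,1]$ into $n$ equal bins, and let $\hat F$ be the piecewise linear distribution function of the training histogram. Define
$$\tilde F(y)=\max_{-1\le z\le y}\{\hat F(z)+(y-z)/B\}.$$
This function is continuous and has slope at least $1/B$, with $\tilde F(-1)=0$ and $\tilde F(1)\ge1$. Let $\tilde Q$ be its inverse, and put $\tilde\ell(a)=\tilde Q(a+\tau)-\tilde Q(a)$ for $a\in[0,\alpha]$. For a tolerance $s\ge0$, set
$$A(s)=\min\{a:\tilde\ell(a)\le\min\tilde\ell+s\},\qquad
E(y)=|\tilde F(y)-A(s)-\tau/2|. \tag{3}$$

With a shared seed, take $s=h\omega_0$, where $\omega_0$ is uniform on $[0,1]$.

For a deterministic learner, let $V_i\in[0,1]$ be the relative position of $Y_i$ within its bin. Take $s=hn\min_iV_i$, with the minimum over the training sample. All fits except possibly one then use the same tolerance.

### 2.4 Imitating a majority vote

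If each observation has its own uniform variable $\varepsilon$, another score becomes available. With $a=A(0)$, let $E=-g$, where
$$g(y,\varepsilon)=\begin{cases}
2\alpha+(1-2\alpha)\varepsilon,&\tilde F(y)\in[\alpha,1-\alpha],\\
\alpha(1+\varepsilon),&\tilde F(y)\in[a,a+\tau]\setminus[\alpha,1-\alpha],\\
\alpha(1-\varepsilon),&\text{otherwise.}
\end{cases} \tag{4}$$
Its sublevel sets are intervals for each $\varepsilon$. In the tails, each fit contributes $\alpha\pm\alpha\varepsilon$, so averaging counts votes.

## 3 Asymptotic analysis

We begin with the problem without covariates. All proofs are in the supplement.

**Theorem 1 (Minimax error of CV+).** *Fix $\alpha\in(0,1/3)$ and $B\ge4$.*

*(i) Lower bounds. If $m\ge C\log n$, then*
$$R^{\rm priv}_{n,K}\ge c\{K^{-1}+(nK)^{-1/4}\},\qquad R^{\rm sh}_{n,K}\ge c(nK)^{-1/4}.$$

*(ii) Upper bounds. For every $m\ge1$, the scores in (3) give*
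$$R^{\rm priv}_{n,K}\le C\{K^{-1}+(nK)^{-1/4}\},\qquad R^{\rm sh}_{n,K}\le C(nK)^{-1/4}.$$

*(iii) Benchmark. Every interval-valued method has worst-case expected loss at least $cn^{-1/2}$ on $\mathcal P_B$. Split-conformal CHR, with an $n$-bin histogram fitted on half of the data, has expected loss at most $Cn^{-1/2}$.*

Parts (ii) and (iii) also determine the rate for bounded fold sizes, including leave-one-out. For the remaining sizes $m<C\log n$, they leave a gap of order at most $(\log n)^{1/4}$.

For fixed $K$, the failure can be large in length alone.

**Proposition 1 (Nearly twice the oracle length).** *Fix $K\ge2$ and $\gamma\in(0,1)$. There is a $B$ such that every sequence of interval learners with private seeds, and with scores depending on $y$ alone, satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_B}\mathbb P\big[|\hat C|\ge(2-\gamma)L\big]\ge\frac1{2K}.$$

We now allow covariates.

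**Theorem 2 (Sharp miscoverage with consistent models).** *Fix $\alpha\in(0,1/3)$.*

*(i) Suppose $Y\mid X=x$ has a continuous distribution for every $x$. For any interval learner of the form (1),*
$$\mathbb E\Big(\mathbb P[Y_{n+1}\notin\hat C(X_{n+1})\mid X_{n+1},\text{data},\text{seeds}]-\tfrac43\alpha\Big)_+\le C(\delta_n+m^{-1/2}).$$
*For CHR, Assumptions 1–3 of [1] imply $\delta_n\to0$.*

*(ii) There are a distribution and a deterministic, permutation-invariant histogram learner satisfying Assumptions 1–5 of [1] such that, for every fixed $K\ge2$, CHR with CV+ has*
$$\liminf_{n\to\infty}\mathbb P[Y_{n+1}\notin\hat C(X_{n+1})]\ge\frac{4-K^{-1/2}}3\,\alpha>\alpha.$$

Theorem 1 excludes scores randomized separately for each observation. Our last result shows that this restriction is necessary. It also shows that, for fixed $K$, an improvement in rate requires giving up accurate calibration conditional on the randomization.

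**Proposition 2 (Randomizing each observation).** *Fix $B\ge4$.*

*(i) For odd $K$, CV+ with the score (4) has expected loss at most $CK^{3/2}n^{-1/2}$ on $\mathcal P_B$.*

*(ii) Let $X$ have any fixed distribution, possibly including a randomizing variable, and let $Y\sim P$ be independent of $X$. Every interval learner of the form (1), even with a shared seed, satisfies*
$$\sup_{P\in\mathcal P_B}\big\{\mathbb E\mathcal L(\hat C(X_{n+1}))+\delta_n\big\}\ge c(nK)^{-1/4}-Cm^{-1/2}.$$

## 4 Conclusions

The oracle theorem for CHR does not extend to its CV+ version, even under the original assumptions. Without unimodality, the obstruction applies to every interval learner covered by Theorem 1. Sharing a seed across folds changes the minimax rate, but for fixed $K$ it does not recover the rate of splitting.

These are worst-case statements. The hard distributions in Theorem 1 may change with $n$, and the learner in Theorem 2(ii) is designed to disagree across folds. We have not determined the best rate for CV+ over unimodal distributions, or the analogue of $4/3$ for leave-one-out calibration.

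# Supplementary Material

## S1 Theoretical analysis

Let $\Delta$ be the supremum, over intervals, of the absolute difference between the empirical and true probabilities of the responses. Let $\Delta_k$ be the same quantity for fold $k$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb P[\Delta_k>t]\le2e^{-mt^2/2}$, and the same bound for $\Delta$ with $n$ in place of $m$.

Lemmas are stated where needed and proved in Section S1.4.

### S1.1 Main result

**Proof of Theorem 1(i).** We first show that disagreement between folds forces a loss. We then show that a learner which usually discards the correct tail must sometimes disagree with itself.

*Step 1: the distributions.* Put $y_\pm=\pm(1-\alpha/4)$ and $\lambda=(1-\alpha)/(2-\alpha/2)\in(4/11,1/2)$. For $|\theta|\le1/4$, let $P_\theta\in\mathcal P_4$ have density
$$f_\theta(y)=\begin{cases}2,&y\in[-1,y_-]\cup[y_+,1],\\ \lambda(1-\theta),&y_-<y<0,\\ \lambda(1+\theta),&0\le y<y_+.\end{cases}$$
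Each outer segment has mass $\alpha/2$. Write $\theta_\pm=\max(\pm\theta,0)$. We treat an empty output as $\{0\}$, which has the same loss.

**Lemma S1.** *Suppose an interval $I$ misses $P_\theta$-mass $u$ on the left and $v$ on the right. There is an $a\in[0,\alpha]$ with*
$$a\ge\min(u,\alpha),\qquad a\ge\tfrac12(\alpha-v)_+,\qquad \alpha-a\ge\tfrac12(\alpha-u)_+,$$
*such that $4\mathcal L(I)\ge\min\{a+\alpha\theta_+,\ \alpha-a+\alpha\theta_-\}$.*

**Lemma S2.** *Let $E$ have interval sublevel sets, let $\nu$ be a probability measure, and put $p(y)=\nu\{z:E(z)\ge E(y)\}$. Suppose $y<y'$, and that $u=\nu((-\infty,y])$ and $v=\nu([y',\infty))$ are at most $1/3$. Then $p(y)\ge u$. If $E(y')\ge E(y_0)$ for some $y_0\le y$, then $p(y)\ge u+v$. The mirror-image statements also hold.*

*Step 2: disagreement forces a loss.* Define
$$\sigma_k=\mathbf 1[E_k(y_+)\ge E_k(y_-)],\qquad q=\frac1K\sum_k\sigma_k,\qquad \psi(\theta)=\mathbb P_\theta[\sigma_1=1].$$
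Since $m\ge C\log n$, with probability at least $1-1/n$ we have $\max_k\Delta_k\le\min(\alpha/4,1/3-\alpha)$.

On this event, apply Lemma S2 to each fold's empirical measure, with $y_0=y_-$ and $y'=y_+$. Averaging over folds gives
$$\hat p(y)\ge F(y)-\Delta+\alpha q/4\qquad\text{whenever }\alpha/2\le F(y)\le\alpha. \tag{S1}$$
If $\alpha q/4>\Delta$, then $\hat C$ contains every $y$ with $\alpha+\Delta-\alpha q/4<F(y)\le\alpha$. Hence, in all cases, its missing mass on the left satisfies $(\alpha-u)_+\ge\alpha q/4-\Delta$. Symmetrically, $(\alpha-v)_+\ge\alpha(1-q)/4-\Delta$. Lemma S1 now yields
$$\mathcal L(\hat C)\ge\frac\alpha{32}\min\{1-q+\theta_+,\ q+\theta_-\}-\Delta.$$

Both entries of the minimum lie in $[0,2]$, so the minimum is at least half their product. That product is $q(1-q)+\theta_+q+\theta_-(1-q)$. Exchangeability of the folds gives $\mathbb E[q(1-q)]\ge\mathbb P[\sigma_1\ne\sigma_2]/4$. Therefore,
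$$\mathbb E_\theta\mathcal L(\hat C)\ge c\big\{\mathbb P_\theta[\sigma_1\ne\sigma_2]+\theta_+\psi(\theta)+\theta_-(1-\psi(\theta))\big\}-Cn^{-1/2}. \tag{S2}$$

*Step 3: shared seeds.* We use a bound for overlapping samples of coin flips.

**Lemma S3.** *Let $C_0$ be a sufficiently large absolute constant. Suppose $C_0\le m\le M$ and $C_0M^{-1/2}\le h\le1/4$. Draw $\theta$ uniformly from $[-h,h]$. Given $\theta$, let $Z$ be a sum of $M$ independent Bernoulli$((1+\theta)/2)$ variables, and obtain $Z'$ by resampling $m$ of them. For every $\phi:\{0,\dots,M\}\to[0,1]$,*
$$\frac{hM}{\sqrt m}\,\mathbb E|\phi(Z)-\phi(Z')|+\frac1h\,\mathbb E\big[\theta_+\phi(Z)+\theta_-(1-\phi(Z))\big]\ge c.$$

Each $Y_i\sim P_\theta$ can be generated from a Bernoulli$((1+\theta)/2)$ coin and independent noise whose law does not involve $\theta$. The coin determines the sign when $|Y_i|<y_+$ and is otherwise ignored.

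Let $Z_k$ count the heads among the $M=n-m$ observations used by fit $k$. By permutation invariance,
$$\mathbb E[\sigma_k\mid\text{all coins},\omega_0]=\phi_{\omega_0}(Z_k),$$
where $\phi_{\omega_0}$ depends on neither $k$ nor $\theta$. Jensen's inequality gives
$$\mathbb P_\theta[\sigma_1\ne\sigma_2]\ge\mathbb E_\theta|\phi_{\omega_0}(Z_1)-\phi_{\omega_0}(Z_2)|.$$

The pair $(Z_1,Z_2)$ has the law in Lemma S3. The conditions of the lemma hold for large $m$, because $h\sqrt M\ge m^{1/4}/\sqrt2$ and $h\le m^{-1/4}$. Also, $hM/\sqrt m\le1/h$. Applying the lemma for each $\omega_0$ shows that the expression in braces in (S2) has average at least $ch$ over $\theta\in[-h,h]$. Thus
$$R^{\rm priv}_{n,K}\ge R^{\rm sh}_{n,K}\ge ch-Cn^{-1/2}. \tag{S3}$$

*Step 4: private seeds.* If $\psi(1/4)\ge1/2$ or $\psi(-1/4)\le1/2$, the expression in braces in (S2) is at least $1/8$ at that parameter. Otherwise $\psi(\theta)=1/2$ for some $\theta$, since $\psi$ is a polynomial.

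The variable $\sigma_1$ is a function of the $K$ independent arguments $\mathcal D_2,\dots,\mathcal D_K,\omega_1$. Given $\mathcal D_3,\dots,\mathcal D_K$, the variables $\sigma_1,\sigma_2$ are i.i.d. The Efron–Stein inequality and symmetry give
$$\psi(1-\psi)\le K\,\mathbb E\operatorname{Var}(\sigma_1\mid\mathcal D_3,\dots,\mathcal D_K)=\frac K2\,\mathbb P[\sigma_1\ne\sigma_2]. \tag{S4}$$
Hence $R^{\rm priv}_{n,K}\ge c/K-Cn^{-1/2}$.

By part (iii), proved independently below, both minimax risks are at least $cn^{-1/2}$. This absorbs the subtracted terms here and in (S3). ∎

**Proof of Theorem 1(ii).** We compare each fit with a reference fit on all $n$ observations. In this proof, $\hat F,\tilde F,A,s$ and $a=A(s)$ refer to the reference fit, and a subscript $k$ refers to fit $k$.

All fits use the reference tolerance $s$, with at most $\iota$ exceptions. Here $\iota=0$ for the shared seed and $\iota=1$ for the deterministic learner.

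*Step 1: perturbation bounds.* The map $\hat F\mapsto\tilde F$ is 1-Lipschitz in the uniform norm and fixes $F$. Thus
$$d:=\|\tilde F-F\|_\infty\le\Delta+2B/n.$$
Because slopes are at least $1/B$, a uniform change of size $t$ in $\tilde F$ changes $\tilde Q$ by at most $Bt$. It therefore changes $\tilde\ell-\min\tilde\ell$ by at most $4Bt$. In particular,
$$\ell(a)\le L+s+4Bd. \tag{S5}$$

Let $j(k)$ be the smallest integer $j\ge0$ with $\Delta_k\le2^j/\sqrt m$. If $H_k$ is the histogram distribution function of fold $k$, then $\hat F_k-\hat F=(\hat F-H_k)/(K-1)$. Consequently,
$$\|\tilde F_k-\tilde F\|_\infty\le b_k:=\frac{\Delta+2^{j(k)}/\sqrt m}{K-1},\qquad \mathbb Eb_k\le\frac C{K\sqrt m}=Ch^2.$$

Extend the nonincreasing function $A$ by setting it equal to $\alpha$ at negative arguments. Both $A_k(s)$ and $a$ lie between $A(s+4Bb_k)$ and $A(s-4Bb_k)$. Put
$$w_k=A(s-4Bb_k)-A(s+4Bb_k),\qquad e_k=d+b_k+w_k.$$
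With $D(y)=|F(y)-a-\tau/2|$, every fit that uses the reference tolerance satisfies $\|E_k-D\|_\infty\le e_k$.

*Step 2: averaging over the tolerance.* Monotonicity of $A$ implies
$$\int_{\mathbb R}\{A(z-t)-A(z+t)\}\,dz\le2\alpha t,\qquad t\ge0. \tag{S6}$$
With a shared seed, $s$ is independent of the data and has density at most $1/h$. Hence $\mathbb Ew_k\le C\,\mathbb Eb_k/h\le Ch$, and $\mathbb Es\le h$.

For the deterministic learner, condition on the bin labels of all observations. These determine $A$. The $V_i$ are conditionally independent, with densities between $B^{-2}$ and $B^2$. Thus $s$ has conditional density at most $B^2/h$ and conditional mean at most $B^2h$.

Let $b_k^*$ be the supremum of $b_k$ over samples with these labels. Moving observations within their bins changes $\Delta$ and $\Delta_k$ by at most $4B/n$. Since $2^{j(k)}/\sqrt m\le2\Delta_k+m^{-1/2}$, we get $\mathbb Eb_k^*\le Ch^2$. Applying (S6) with $t=4Bb_k^*$ again gives $\mathbb Ew_k\le Ch$.

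*Step 3: calibration.* The errors $e_k$ depend on the calibration observations. The next lemma controls this dependence.

**Lemma S4.** *With the supremum taken over intervals $I\subseteq[0,1]$, define*
$$G=\sum_j\sup_I\Big|\frac1n\sum_{k:j(k)=j}\ \sum_{i\in\mathcal D_k}\big(\mathbf 1[F(Y_i)\in I]-|I|\big)\Big|.$$
*Then $\mathbb EG\le C\log(2m)/\sqrt n\le Ch$.*

For every fit that uses the reference tolerance,
$$\mathbf 1[D(Y_i)<D(y)-2e_k]\le\mathbf 1[E_k(Y_i)<E_k(y)]\le\mathbf 1[D(Y_i)<D(y)+2e_k].$$
The function $\Lambda(t)=|\{u\in[0,1]:|u-a-\tau/2|<t\}|$ is 2-Lipschitz, and $e_k$ depends on $k$ only through $j(k)$. Summing therefore gives, for all $y$,
$$|1-\hat p(y)-\Lambda(D(y))|\le r-\frac1n,\qquad r:=\frac4K\sum_ke_k+G+\frac\iota K+\frac1n.$$

Now $\Lambda(D(y))=2D(y)$ if $D(y)\le\tau/2$, and $\Lambda(D(y))\ge\tau/2+D(y)$ otherwise. Since $\tau\le1-\alpha_n\le\tau+1/n$,
$$\{D<\tau/2-r\}\subseteq\hat C\subseteq\{D\le\tau/2+r\}.$$
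With (S5), this gives $\mathcal L(\hat C)\le s+4Bd+2(B+1)r$. The expectation is at most $C(h+\iota/K)$. ∎

**Proof of Theorem 1(iii).** Set $\theta_0=1/(4\sqrt n)$, and let $I$ be any interval.

If $\inf I\le y_-$, then $u\le\alpha/2$, and Lemma S1 gives $\mathcal L(I)\ge\alpha\theta_0/4$ under $P_{\theta_0}$. If $\inf I>y_-$, the same lemma gives $a\ge\alpha/2$, and hence $\mathcal L(I)\ge\alpha\theta_0/4$ under $P_{-\theta_0}$.

The Kullback–Leibler divergence between the two sample distributions is at most $3n\theta_0^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. The two expected losses therefore sum to at least $\alpha\theta_0/8$.

For split CHR, let $r$ be the sum of $1/n$, $\|\hat F-F\|_\infty$, and the interval discrepancy of the calibration half. Then $\mathbb Er\le Cn^{-1/2}$. The loss is bounded, so it suffices to show $\mathcal L\le Cr$ when $r$ is small.

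By (2), the true and calibration masses of every $S_t$ are within $Cr$ of $\tau_t$. The selected interval and $S_{\bar t}$ therefore both have true mass within $Cr$ of $\tau$. They are nested, so their lengths differ by at most $Cr$. Finally, enlarging the oracle by mass $Cr$ and rounding outward to bin edges gives a feasible candidate for $S_{\bar t}$. Hence $|S_{\bar t}|\le L+Cr$. ∎

### S1.2 Coverage with consistent models

**Lemma S5.** *For a score of the form (1), put*
$$p_k(x,y)=\mathbb P[E_k(x,Y)\ge E_k(x,y)\mid X=x,E_k].$$
*There is a random function $r(x)\ge0$, with $\mathbb Er(X_{n+1})\le2\delta_n+Cm^{-1/2}$, such that $\hat p(x,y)\ge K^{-1}\sum_kp_k(x,y)-r(x)$ for all $y$.*

**Proof of Theorem 2(i).** Fix the data, the seeds and $x$, and omit $x$ from the notation. Put $\beta=\alpha+r$ and $\bar p=K^{-1}\sum_kp_k$. Every point outside $\hat C$ has $\bar p\le\beta$.

Suppose $\beta\le1/3$. The interval $\{E_k<E_k(y)\}$ lies on one side of $y$, so $p_k(y)\ge\min\{F(y),1-F(y)\}$. Every excluded point therefore lies in one of the two tails of mass $\beta$. If only one tail contains excluded points, the miscoverage is at most $\beta$.

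Otherwise, take excluded points $y<y'$ with $u=F(y)\le\beta$ and $v=1-F(y')\le\beta$. By Lemma S2, the pair $(p_k(y),p_k(y'))$ is coordinatewise at least $(u+v,v)$ or at least $(u,u+v)$. In both cases,
$$u\,p_k(y)+v\,p_k(y')\ge u^2+uv+v^2\ge\tfrac34(u+v)^2.$$
Averaging over $k$ gives $u+v\le4\beta/3$. Taking suprema over $u$ and $v$ bounds the miscoverage by $4\beta/3$.

If $\beta>1/3$, the miscoverage is at most $1\le r/(1/3-\alpha)$. In every case it is at most $4\alpha/3+Cr$, and Lemma S5 gives the stated bound.

For CHR, Assumption 2 of [1] uses $\lfloor1/\eta_n\rfloor$ bins, with $\eta_n\to0$. At each bin edge, it requires the mean squared error of the fitted distribution function, given the training data, to be at most $\eta_n^2$ with probability at least $1-\eta_n^2$. The expected maximum squared error over the edges is then at most $2\eta_n$. Under Assumption 3, the true bin masses tend uniformly to zero. Thus (2) gives $\delta_n\to0$. ∎

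**Proof of Theorem 2(ii).** Put $w=2\alpha/3$. Let $Y$ be independent of $X$ and uniform within each third of $[-1,1]$, with masses $w$, $1-2w$ and $w$. This density is positive, bounded and unimodal.

Use $6j$ equal bins, where $j=\lfloor n^{1/3}\rfloor$ and $n$ is large. Put $\mu=(1-\tau_{\bar t})/(3j)$. Define a histogram by the following blocks, listed from left to right.

| Block | Number of bins | Fitted mass per bin |
|---|---|---|
| $J_1$ | $2j$ | $\mu+1/n$ |
| Middle | $2j$ | equal shares of the remainder |
| $J_3$ | $j$ | $\mu+2/n$ |
| $J_2$ | $j$ | $\mu-2/n$ |

The learner returns this histogram if the number of positive training responses is even, and its mirror image otherwise. Both histograms are unimodal with bounded density. Their distribution functions have uniform error $O(j/n)=o(1/j)$. Thus Assumptions 1–5 hold, with $\eta_n=1/(6j)$.

We trace CHR on the displayed histogram.

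- *Start.* The $3j$ lightest bins form $J_1\cup J_2$ and have total mass exactly $1-\tau_{\bar t}$. So $S_{\bar t}$ is uniquely the middle block together with $J_3$.
- *Expansion.* The target rises by $1/n$ per step, so one new bin suffices whenever one is needed. The tie rule adds all of $J_2$ before any of $J_1$.
- *Contraction.* The target falls by $1/n$ per step. A middle bin outweighs a bin of $J_3$ by more than $1/n$, so the bins of $J_3$ are removed first, one at a time.

From largest score to smallest, the bins therefore run inward through the left third, then inward through the right third, and then through the middle.

Let $q$ be the fraction of fits returning the displayed histogram. Uniformly in $y$, up to $o_{\mathbb P}(1)$, the value $\hat p(y)$ equals $F(y)+(1-q)w$ on the left third and $1-F(y)+qw$ on the right third. On the middle third it is at least $2w>\alpha$. The miscoverage of the convex hull is therefore
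$$\min\{w,\alpha-(1-q)w\}+\min\{w,\alpha-qw\}+o_{\mathbb P}(1)=2w-w|q-\tfrac12|+o_{\mathbb P}(1).$$

The parities of the training samples are fair and pairwise independent, because each of two training samples contains a fold missing from the other. Hence $\mathbb E|q-1/2|\le1/(2\sqrt K)$, which proves the claim. ∎

### S1.3 Proofs of the propositions

**Proof of Proposition 1.** Choose $w\in(\alpha K/(K+1),\alpha)$ and $\beta\in(0,\alpha-w)$. Choose $b\in(0,1/8)$ with $2-2b\ge(2-\gamma)(1+b)$. For $|\theta|\le1/2$, spread mass uniformly as follows:

- mass $w$ on each of $[-1,-1+b]$ and $[1-b,1]$;
- mass $\beta$ between these two segments;
- the remaining mass on $[\theta-b,\theta+b]$.

These distributions belong to a common $\mathcal P_B$ and have $L\le1-|\theta|+b$. Define $\sigma_k$ and the continuous function $\psi$ as before, now with $y_\pm=\pm(1-b)$.

Uniformly in $\theta$, $\max_k\Delta_k\to0$ in probability. Since $w(1+1/K)>\alpha$, Lemma S2 gives the following with probability tending to one: $y_-\in\hat C$ if some $\sigma_k=1$, and $y_+\in\hat C$ if some $\sigma_k=0$. The median also belongs to $\hat C$, because $\hat p$ is at least $1/2-\max_k\Delta_k$ there.

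If $\psi(\theta)=1/2$ for some $\theta$, then (S4) gives $\mathbb P_\theta[\sigma_1\ne\sigma_2]\ge1/(2K)$. Thus $|\hat C|\ge2-2b\ge(2-\gamma)L$ with probability at least $1/(2K)-o(1)$.

Otherwise $\psi-1/2$ has constant sign. If the sign is positive, take $\theta=1/2$. With probability at least $1/2-o(1)$, the output contains $y_-$ and the median. Its length is then at least $3/2-2b\ge2L$. If the sign is negative, take $\theta=-1/2$ and use $y_+$. ∎

**Proof of Proposition 2.** (i) Let $d=\max_k\|\tilde F_k-F\|_\infty$. Bounding the squared maximum by a sum gives $\mathbb Ed\le Cm^{-1/2}$.

For each fit, the three regions in (4) have probabilities within $4d$ of $1-2\alpha$, $\alpha$ and $\alpha$. So the distribution function of $g_k(Y,\varepsilon)$ is within $Cd$ of the uniform one. By DKW,
$$\sup_{y,\varepsilon}\Big|\hat p(\varepsilon,y)-\frac1K\sum_kg_k(y,\varepsilon)\Big|\le\kappa,\qquad \mathbb E\kappa\le Cm^{-1/2}.$$
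The test variable $\varepsilon$ is independent of $\kappa$. Except with probability $CKm^{-1/2}$, we thus have $\alpha\varepsilon/K>\kappa+1/n$ and $d<1/6$. Work on this event, and let $a^*$ be the median of the values $a_k=A_k(0)$.

Suppose $F(y)\in[a^*+d,a^*+\tau-d]$. If $F(y)\le1/2$, then $\tilde F_k(y)\in[a_k,a_k+\tau]$ for every fit with $a_k\le a^*$. If $F(y)>1/2$, the same holds for every fit with $a_k\ge a^*$. Either group is a majority, so the average of the $g_k$ is at least $\alpha+\alpha\varepsilon/K$. Hence $y\in\hat C$.

Suppose instead that $F(y)\notin[a^*-d,a^*+\tau+d]$. No fit places $y$ in the first region of (4), and a majority place it in the third. The average is at most $\alpha-\alpha\varepsilon/K$, so $\hat p\le\alpha_n$.

Since $\ell(a^*)\le L+4Bd$, the loss on this event is at most $Cd$. The expected loss is at most $CKm^{-1/2}=CK^{3/2}n^{-1/2}$.

(ii) The claim is trivial for bounded $m$, so assume $m$ is large. Use the family $P_\theta$ from Theorem 1, and define $\sigma_k$ from $E_k(X_{n+1},\cdot)$.

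Lemma S2 with $\nu=P_\theta$, followed by Lemma S5, gives (S1) and its mirror image with $r(X_{n+1})$ in place of $\Delta$. Thus (S2) holds with error term $C(\delta_n+m^{-1/2})$. Step 3 of that proof now applies, treating $X_{n+1}$ as part of the shared seed and the training covariates as part of the independent noise. Adjusting the constants gives the result. ∎

### S1.4 Proofs of technical lemmas

**Proof of Lemma S1.** The middle densities are at most $5/8$. Hence $\ell$ has slope at least $1$ on $(0,\alpha/2)$ and at most $-1$ on $(\alpha/2,\alpha)$. Moreover,
$$\ell(0)-\ell(\alpha)=\frac{\alpha\theta}{\lambda(1-\theta^2)}.$$
It follows that $\ell(a)-L\ge\min\{a+\alpha\theta_+,\alpha-a+\alpha\theta_-\}$ on $[0,\alpha]$.

If $u+v\le\alpha$, take $a=(\alpha+u-v)/2$. Then $[Q(a),Q(a+\tau)]$ lies in the closure of $I$, so $\ell(a)\le|I|$. Otherwise take $a=\min(u,\alpha)$. That interval then contains $I$ and has additional mass $u+v-\alpha$, so $\ell(a)\le|I|+4(u+v-\alpha)$. Both choices satisfy the stated constraints and give $\ell(a)-L\le4\mathcal L(I)$. ∎

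**Proof of Lemma S2.** The set $J=\{E<E(y)\}$ is an interval avoiding $y$, and $p(y)=1-\nu(J)$. If $J$ is empty or lies to the left of $y$, then $p(y)\ge2/3\ge u+v$.

Otherwise $J\subseteq(y,\infty)$, so $p(y)\ge u$. Under the additional hypothesis, $y_0\notin J$ implies $E(y')\ge E(y_0)\ge E(y)$. Thus $J$ also avoids $y'$, and $\nu(J)\le\max\{1-u-v,v\}=1-u-v$. ∎

**Proof of Lemma S3.** Put $\theta_t=2t/M-1$. Let $W$, $W_-$ and $W_+$ contain the integers $t$ with $\theta_t$ in $[-h,h]$, $[-h,-h/2]$ and $[h/2,h]$, respectively.

For $t\in W$, the event $|\theta-\theta_t|\le M^{-1/2}$ has probability at least $1/(2h\sqrt M)$. For such $\theta$, Stirling's formula gives $\mathbb P[Z=t\mid\theta]\ge c/\sqrt M$. If $t\in W_\pm$, then also $\pm\theta\ge h/4$. The second term in the lemma is therefore at least $ce/(hM)$, where
$$e=\sum_{t\in W_+}\phi(t)+\sum_{t\in W_-}(1-\phi(t)).$$

Condition on $Z=t\in W$ and on such a $\theta$. The number $H$ of heads removed is hypergeometric, with variance at most $m/4$. With probability at least $3/4$, it is within $\sqrt m$ of $mt/M$. For an integer $1\le s\le\sqrt m$, the value $H+s$ is then within $3\sqrt m$ of $m(1+\theta)/2$. The independent binomial number of heads added equals $H+s$ with probability at least $c/\sqrt m$. Hence
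$$\mathbb P[Z=t,\ Z'=t+s]\ge\frac c{hM\sqrt m}.$$
The first term in the lemma is thus at least
$$\frac cm\sum_{1\le s\le\sqrt m}\Gamma_s,\qquad \Gamma_s=\sum_{t\in W}|\phi(t)-\phi(t+s)|.$$

Put $J=\lfloor hM/8\rfloor$. Each of $W_\pm$ has at least $2J$ elements, and $J\ge\sqrt m$. Let $I$ consist of $J$ consecutive elements of $W_-$. For each $s\le\sqrt m$, some translate $I+is$, with $i$ a positive integer, lies in $W_+$. Telescoping in steps of length $s$ uses each term of $\Gamma_s$ at most $\lceil J/s\rceil$ times. Therefore,
$$J-e\le\sum_{t\in I}\{\phi(t)-\phi(t+is)\}\le\frac{2J}s\,\Gamma_s.$$
If $e\ge J/2$, the second term in the lemma is at least $c$. Otherwise $\Gamma_s\ge s/4$ for every $s$, and the first term is at least $c$. ∎

**Proof of Lemma S4.** Put $N_k(I)=\sum_{i\in\mathcal D_k}(\mathbf 1[F(Y_i)\in I]-|I|)$, and let $\|\cdot\|$ denote the supremum of the absolute value over $I$.

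The statistic $\Delta_k$ is unchanged when all the uniform variables $F(Y_i)$ in fold $k$ are rotated by a common amount modulo one. Indeed, every arc is an interval or the complement of one. Each $F(Y_i)$ in that fold is therefore uniform conditional on $j(k)$.

For fixed $j$, the processes $\mathbf 1[j(k)=j]N_k$ are consequently independent and centered. With independent random signs $\xi_k$, symmetrization and contraction give
$$\mathbb E\Big\|\sum_k\mathbf 1[j(k)=j]N_k\Big\|\le2\,\mathbb E\Big\|\sum_k\xi_kN_k\Big\|\le4\,\mathbb E\Big\|\sum_kN_k\Big\|=4n\,\mathbb E\Delta\le C\sqrt n.$$
Since $\Delta_k\le1$, only $1+\lceil\log_2\sqrt m\rceil$ values of $j$ can occur. Summing over them proves the lemma. ∎

**Proof of Lemma S5.** Let $\kappa_k$ be the maximum over $t$ of the absolute difference between $\tau_t$ and the fraction of fold $k$ covered by the intervals $S_t$ of fit $k$. Let $d_k(x)$ be the corresponding maximum for the true conditional coverage at $x$. Then $\mathbb Ed_k(X_{n+1})=\delta_n$. Conditional on the fit, DKW gives $\mathbb E\kappa_k\le\delta_n+Cm^{-1/2}$.

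For any value $e$, the set $\{(x,y):E_k(x,y)<e\}$ is either empty or equal to $\{(x,y):y\in S_t(x)\}$ for some $t$. Its empirical mass in fold $k$ therefore exceeds its conditional probability at $x$ by at most $\kappa_k+d_k(x)$. Take $e=E_k(x,y)$, pass to complements, and average over $k$. The claim follows with $r(x)=K^{-1}\sum_k\{\kappa_k+d_k(x)\}$. ∎
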